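# More for Less: The Whole Nyström Path at the Cost of One Solve

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of Nyström centers serves as a regularization parameter, the object to compute is a path of estimators, one for each number of centers. With $n$ points and up to $m$ centers, the incremental algorithm of Rudi, Camoriano and Rosasco computes this path in time $O(nm^2)$, whereas its last element alone can now be found in time $\tilde O(nm+m^3)$. We ask whether the path has to cost more than its endpoint. We prove that the whole path, for all ridge parameters at once, can be computed in time $\tilde O(nm+m^3)$ to within the order of its sampling error. The kernel is arbitrary, and each center may be chosen after seeing the previous solution. As a consequence, greedy selection of up to $\sqrt n$ centers takes time nearly linear in the size of the dictionary. Under the online matrix–vector conjecture, our running time is optimal up to subpolynomial factors, and so is the original $O(nm^2)$ when high precision is required.

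## 1 Introduction

Nyström methods make kernel regression affordable by restricting the estimator to the span of $m$ kernel functions centered at training points [2, 3]. Rudi, Camoriano and Rosasco [1] proved that about $\sqrt n$ centers preserve the optimal learning rates. They proposed to treat the number of centers as a regularization parameter, and gave an algorithm that adds centers one at a time and returns all $m$ solutions in time $O(nm^2)$. This was also the cost of a direct solve for the last solution, so the path came for free.

The situation changed with randomized preconditioning [4]. FALKON [5] computes one Nyström estimator in time $\tilde O(nm+m^3)$, and the method of [6] does so for arbitrary centers. For $m\approx\sqrt n$, the endpoint now costs $n^{3/2}$ while the path still costs $n^2$. Our purpose is to determine whether this gap is necessary.

Existing techniques do not close it. Early stopping [7] and Krylov sketching [8] explore the amount of shrinkage for fixed features, and gradient-based tuning [9] does not produce a path. A warm-started solver still multiplies by an $n\times t$ matrix at step $t$. One can run the incremental algorithm on a fixed sketch of the rows, as sketched GMRES does for its own nested problems [10]. However, relative error $\epsilon$ then requires about $m/\epsilon$ rows, and at the statistical accuracy $\epsilon=m/n$ nothing is saved. Fast rectangular matrix multiplication [11] gives about $n^{1.63}$ for $m\approx\sqrt n$, provided all centers are known in advance. The dynamic least squares results of Jiang, Peng and Weinstein [12] are close in spirit, but concern updates of data points rather than features.

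Our main contribution is an online algorithm that reaches statistical accuracy along the entire path in time $\tilde O(nm+m^3)$. It writes each solution as a sum of logarithmically many increments and evaluates small increments on small sketches. This allocation of effort comes from multilevel Monte Carlo [13], and the decomposition is that of a Fenwick tree [14]. The closest technique we know is the data structure of Carmon, Jambulapati, Jin and Sidford [15], which tracks the product of a matrix with a moving vector at a cost quadratic in the length of the trajectory. A Nyström path can be $\sqrt m$ times longer than its diameter, which would cancel the gain we seek. We exploit instead the orthogonality of its increments.

Section 2 sets up the problem. Section 3 states the upper and lower bounds. Section 4 describes the algorithm and applies it to greedy selection. Proofs are in the appendices.

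## 2 Nyström KRLS and its regularization path

Let $\mathcal H$ be a reproducing kernel Hilbert space with kernel $K$, where $K(x,x)\le\kappa^2$, and write $K_x=K(x,\cdot)$. The data $(x_i,y_i)_{i=1}^n$ are arbitrary, with $y\neq0$. Set $S_nf=n^{-1/2}(f(x_i))_{i\le n}$ and $\hat y=n^{-1/2}y$. For $\lambda>0$, the Kernel Regularized Least Squares (KRLS) objective and its inner product are
$$
J(f)=\|\hat y-S_nf\|^2+\lambda\|f\|_{\mathcal H}^2,\qquad
\langle f,g\rangle_\lambda=\langle S_nf,S_ng\rangle+\lambda\langle f,g\rangle_{\mathcal H}.
$$

Let $\tilde x_1,\dots,\tilde x_m$ be training inputs, called centers, with $m\le n$. Put $\mathcal H_t=\operatorname{span}\{K_{\tilde x_j}:j\le t\}$ and $\mathcal H_0=\{0\}$. The *Nyström path* is
$$
\hat f_t=\operatorname*{argmin}_{f\in\mathcal H_t}J(f),\qquad J_t=J(\hat f_t),\qquad 0\le t\le m .
$$
We write $\hat f_{\lambda,t}$ when $\lambda$ varies. By the normal equations,
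$$
J(f)=J_t+\|f-\hat f_t\|_\lambda^2\qquad\text{for all } f\in\mathcal H_t. \tag{1}
$$

Let $K_n$ be the kernel matrix and $K_{nm}=(K(x_i,\tilde x_j))_{ij}$. Define
$$
\hat{\mathcal N}(\lambda)=\operatorname{Tr}K_n(K_n+\lambda nI)^{-1},\qquad d_t=\min\{t,\,1+\hat{\mathcal N}(\lambda)\},\qquad \chi=1+\kappa^2/\lambda .
$$

**Definition 1 (Online path algorithm).** An online path algorithm is given $n,m,y,\lambda,\kappa$. At step $t$ it learns the index of $\tilde x_t$ and gains access to column $t$ of $K_{nm}$. It then outputs the coefficients of some $\tilde f_t\in\mathcal H_t$. It has no other access to the kernel. It has *accuracy* $\epsilon$ if, on every input, with probability at least $1-n^{-3}$, $J(\tilde f_t)\le(1+\epsilon)J_t$ for all $t$.

The algorithm of [1] is of this kind, with $\epsilon=0$. Like [1], we count exact arithmetic operations and charge one unit per kernel evaluation.

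## 3 Theoretical analysis

The algorithm has a budget $q\ge n+m^2$ and a confidence parameter $\delta\in(0,1)$. We set $L=\log(8q\chi/\delta)$, and $\tilde O$ hides powers of $L$.

### 3.1 Main results

**Theorem 1.** *Fix the kernel and $x_1,\dots,x_n$. With probability at least $1-\delta$ over the initial random draw of Algorithm 1, the following holds for every $y$ and every sequence of $m$ centers. The algorithm uses $O(qmL^{11})$ operations and $O(nm)$ memory, and for all $1\le t\le m$,*
$$
J(\tilde f_t)-J_t=\|\tilde f_t-\hat f_t\|_\lambda^2\le\frac{d_t}{q}\,\min\Big\{J_t,\;J_{\lceil t/2\rceil}-J_t+\frac{J_t}{q}\Big\}. \tag{2}
$$

Take $q=n+m^2$, so that the time is $\tilde O(nm+m^3)$. The first term of the minimum gives relative error $d_t/n$, which is the scale of the sampling error. The second shows that the error is also small on the scale of single steps. Indeed, $J_{\lceil t/2\rceil}-J_t$ is the sum of the last $\lfloor t/2\rfloor$ squared step lengths, and $d_t/q\le1/m$.

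Since one event covers all sequences of centers, the centers may depend on earlier outputs in any way. The guarantee also extends to a continuum of ridge parameters.

**Corollary 1.** *Let $0<\lambda_0<\kappa^2$, and define $L$ using $\lambda_0$. In total time $\tilde O(qm)$ one can compute online a representation of functions $\tilde f_{\lambda,t}\in\mathcal H_t$ such that, with probability at least $1-\delta$,*
$$
\|\tilde f_{\lambda,t}-\hat f_{\lambda,t}\|_\lambda^2\le d_tJ_t/q\qquad\text{for all } t\le m \text{ and all }\lambda\in[\lambda_0,\kappa^2].
$$
*Here $d_t$ and $J_t$ are evaluated at $\lambda$. Each $\tilde f_{\lambda,t}$ is an explicit linear combination of $O(L)$ stored solutions.*

This covers the coupled choice $\lambda=(\log t)/t$ suggested in [1]. Rank-one updates do not apply to that choice, because a change of $\lambda$ is a full-rank change of the linear system.

For the statistical consequence, suppose the data are i.i.d. and satisfy Assumptions 1 and 3 of [1]. In particular, the expected square loss has a minimizer $f_{\mathcal H}$ over $\mathcal H$. With $C=\mathbb E\,K_x\otimes K_x$, the excess risk is $\mathcal R(f)=\|C^{1/2}(f-f_{\mathcal H})\|_{\mathcal H}^2$.

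**Corollary 2.** *If $\frac{9\kappa^2}{n}\log\frac n\delta\le\lambda_0<\|C\|$, then with probability at least $1-2\delta$, for all $t$ and $\lambda$ as in Corollary 1,*
$$
\big|\mathcal R(\tilde f_{\lambda,t})^{1/2}-\mathcal R(\hat f_{\lambda,t})^{1/2}\big|\le2\sqrt{d_tJ_t/q}.
$$

In the setting of [1, Theorem 1], $J_t\le n^{-1}\sum_i y_i^2$ is bounded in probability. Moreover, $d_t$ is at most of the order of the population effective dimension $\mathcal N(\lambda)$, by [1, Proposition 1]. The added error is therefore $O(\sqrt{\mathcal N(\lambda)/n})$, and the optimal rates of [1] are retained.

We turn to lower bounds. The *online matrix–vector (OMv) conjecture* [16] concerns a Boolean $p\times p$ matrix and $p$ Boolean vectors, where each product must be returned before the next vector is revealed. It asserts that for no $c>0$ can this be done in total time $O(p^{3-c})$ with error probability at most $1/3$.

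**Theorem 2.** *Consider online path algorithms of accuracy $\epsilon$, on inputs with $n\ge 2m$ and $\chi$ polynomial in $n$.*

1. *If $\epsilon\le1/8$, any such algorithm reads $\Omega(nm)$ kernel entries in the worst case.*

*Assume in addition the OMv conjecture. Fix $b\ge1$ and $a,c>0$, and let $n=\lceil2m^b\rceil$.*

2. *If $\epsilon=m^{-a}$, no algorithm runs in time $O(m^{2-c}\min\{m,1/\epsilon\})$.*
3. *If $\epsilon=n^{-15}$, no algorithm runs in time $O(n^{1-c}m^2)$.*

Under OMv and up to subpolynomial factors, the complexity of the online path is thus $nm+m^3$ at accuracy $1/m$, and $nm^2$ at high precision. For a single solve, high precision costs only a logarithmic factor [4, 6]. When $n\ge m^2$, Theorem 1 is unconditionally optimal up to logarithms for all $\epsilon\in[m/n,1/8]$.

In general, Theorem 1 gives accuracy $\epsilon$ in time $\tilde O(nm+m^3+m^2/\epsilon)$. We do not prove that this is optimal for every $\epsilon$. We have not optimized the logarithmic factors or studied rounding errors, and we report no experiments.

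### 3.2 Proof sketch and a multilevel perspective

The expensive operation along the path is updating the residual $\hat y-S_nf$ when $f$ changes by an increment $h$. After a random rotation, this update can be estimated from $s$ rows at cost $sm$. The squared error thereby introduced in later solutions is about $(d_t/s)\|h\|_\lambda^2$. It is therefore natural to take $s$ proportional to $\|h\|_\lambda^2$.

If each solution were obtained from its predecessor, $m$ such errors would accumulate. We obtain it instead from an earlier solution determined by the binary expansion of the step number, so that only about $\log m$ errors accumulate. The increments now span long intervals. However, by (1), the increment over $(p,t]$ has squared length $J_p-J_t$. At each dyadic scale these quantities telescope. All increments of one scale therefore use about as many rows as a single increment over the whole path.

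## 4 Incremental updates and greedy selection

### 4.1 Multilevel incremental updates

Let $N$ be the power of two with $n\le N<2n$. Let $Q:\mathbb R^n\to\mathbb R^N$ be the isometry that pads with zeros, flips signs independently at random, and applies the normalized Hadamard transform [17]. Set $A=QS_n$. Draw $i_1,\dots,i_N$ independently and uniformly from $\{1,\dots,N\}$, and define
$$
\Pi_s=\frac Ns\sum_{l\le s}e_{i_l}e_{i_l}^\top\quad(s<N),\qquad \Pi_s=I\quad(s\ge N).
$$
No other randomness is used. For a sufficiently large absolute constant $c_0$, put
$$
\Gamma=c_0L^5,\quad s_0=\lceil64\Gamma m\rceil,\quad k=\lceil L\rceil,\quad \ell=\lceil\log_2 2m\rceil,\quad\Lambda=48\Gamma\ell^2,\quad\tau=\frac{J_0}{8q\chi}.
$$
The preconditioner is the inner product
$$
\langle f,g\rangle_\circ=\langle Af,\Pi_{s_0}Ag\rangle+\lambda\langle f,g\rangle_{\mathcal H}.
$$

A *state* is a pair $(f,r)\in\mathcal H\times\mathbb R^N$, where $r$ stands in for the residual $Q\hat y-Af$. Its *functional* is
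$$
\psi(g)=\langle r,Ag\rangle-\lambda\langle f,g\rangle_{\mathcal H}.
$$
At step $t$, let $h\in\mathcal H_t$ solve $\langle h,g\rangle_\circ=\psi(g)$ for all $g\in\mathcal H_t$, and set $\nu_t(\psi)=\psi(h)$. A *correction with $s$ rows* is the update
$$
(f,r)\leftarrow(f+h,\;r-\Pi_sAh).
$$

> **Algorithm 1: Multilevel incremental Nyström KRLS.** For $t=1,\dots,m$:
>
> 1. Read column $t$ and compute $AK_{\tilde x_t}$. Extend the Cholesky factor of the Gram matrix of the centers in $\langle\cdot,\cdot\rangle_\circ$.
> 2. Let $u$ be the latest anchor, if there is one. If $t\in\{1,2,4,\dots\}$ or $\nu_t(\psi_u)>J(\tilde f_u)/2$, declare $t$ an *anchor*. In that case, apply $k$ corrections with $s=\infty$ to the state $(0,Q\hat y)$.
> 3. Otherwise, let $2^v$ be the largest power of two dividing $t-u$, and call $p=t-2^v$ the *parent* of $t$. Set
> $$W_t=\nu_t(\psi_u)+\tau,\qquad s_t=s_0+\big\lceil\Lambda q\,\nu_t(\psi_p)/W_t\big\rceil .$$
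> Apply $k$ corrections with $s_t$ rows to a copy of $(\tilde f_p,r_p)$.
> 4. Store the resulting state as $(\tilde f_t,r_t)$, with functional $\psi_t$. Output $\tilde f_t$.

A center with $K_{\tilde x_t}\in\mathcal H_{t-1}$ produces a zero pivot and is left out of the Cholesky basis.

### 4.2 Greedy selection of the centers

If only minimax rates matter, a geometric grid of values of $t$ can replace the path. This shortcut is unavailable when each solution determines the next center, as in kernel matching pursuit [18].

Take a pool of $M\ge m$ training inputs with $K_{x_j}\neq0$, and let $g_j=K_{x_j}/\|K_{x_j}\|_\lambda$. The orthogonal greedy algorithm repeatedly adds the $g_j$ along which $J$ has the steepest slope, and refits. Its standard implementation costs $O(nMm)$. By [19, Theorem 2.3], it satisfies $J_t\le J(f)+4\|\beta\|_1^2/t$ for every $f=\sum_j\beta_jg_j$.

**Theorem 3.** *Run Algorithm 1 with $q=n+m^2$, choosing center $t+1$ to maximize $|\psi_t(g_j)|$ over the pool. Here $\psi_0$ is the functional of $(0,Q\hat y)$. With probability at least $1-\delta$, the total time is $\tilde O(M(n+m^2))$, and*
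$$
J(\tilde f_t)\le\Big(1+\frac1n\Big)J(f)+\frac{128\,\|\beta\|_1^2}{t}\qquad\text{for all }1\le t\le m\text{ and all }f=\sum_j\beta_jg_j .
$$

Up to logarithms, $\sqrt n$ greedy steps with refitting therefore cost as much as reading the dictionary once. No incoherence or restricted eigenvalue condition is needed.

## A Preliminary definitions

The minimum of $J$ over $\mathcal H$ is $\lambda\hat y^\top(K_n/n+\lambda I)^{-1}\hat y$, and $\|K_n/n\|\le\kappa^2$. Hence
$$
J(f)\ge J_0/\chi=8q\tau\qquad\text{for all }f\in\mathcal H. \tag{3}
$$

For a linear functional $\psi$, let $|\psi|_t=\sup\{\psi(g):g\in\mathcal H_t,\ \|g\|_\lambda\le1\}$. For $\xi\in\mathbb R^N$, let $[\xi]_t$ be the same seminorm of the functional $g\mapsto\langle\xi,Ag\rangle$.

The *noise* of a state $(f,r)$ is $\xi=r-(Q\hat y-Af)$. We write $\xi_t$ for the noise of $(\tilde f_t,r_t)$.

The functional $\phi_t(g)=\langle\hat y,S_ng\rangle-\langle\hat f_t,g\rangle_\lambda$ vanishes on $\mathcal H_t$. For any state and any $g\in\mathcal H$,
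$$
\psi(g)=\phi_t(g)+\langle\hat f_t-f,g\rangle_\lambda+\langle\xi,Ag\rangle . \tag{4}
$$
In particular, if $f\in\mathcal H_t$, then
$$
\big|\,|\psi|_t-\|\hat f_t-f\|_\lambda\,\big|\le[\xi]_t . \tag{5}
$$

## B A probabilistic inequality

For $T\subset\{1,\dots,n\}$, let $\mathcal H_T=\operatorname{span}\{K_{x_j}:j\in T\}$.

**Lemma 1.** *With probability at least $1-\delta$, for all integers $s\ge s_0$ and $1\le t\le m$, all $T$ with $|T|\le t$, and all $g,h\in\mathcal H_T$,*
$$
|\langle Ag,(\Pi_s-I)Ah\rangle|\le\sqrt{\Gamma d_t/s}\;\|g\|_\lambda\|h\|_\lambda\le\tfrac18\|g\|_\lambda\|h\|_\lambda .
$$

*Proof.* Only $s<N$ needs an argument. We treat the two terms in the definition of $d_t$ separately.

Fix $s$ and $t$, and put $\eta=\sqrt{\Gamma t/s}\le1/8$. For each $T$ of size $t$, choose a $1/4$-net of the unit sphere of $S_n\mathcal H_T$ with at most $9^t$ points. The union of these nets has at most $(9n)^t$ points. Apply Proposition 1 of Appendix F to it, with distortion $\eta/2$ and failure probability $\delta/(2mN)$. This requires $O(tL^5/\eta^2)$ rows, which is at most $s$ for large $c_0$.

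A symmetric form whose quadratic form is bounded by $\eta/2$ on a $1/4$-net has norm at most $\eta$. Since $\|S_ng\|\le\|g\|_\lambda$, a union bound over $s$ and $t$ proves the inequality with $t$ in place of $d_t$, with probability at least $1-\delta/2$.

The other term matters only if $1+\hat{\mathcal N}(\lambda)\le m$. Let $G=S_n^*S_n+\lambda I$ and $w_i=G^{-1/2}A^*e_i$. If $(\sigma_j,z_j)$ are orthonormal eigenpairs of $K_n/n$, then
$$
\|w_i\|_{\mathcal H}^2=\sum_j\frac{\sigma_j}{\sigma_j+\lambda}(Qz_j)_i^2 .
$$
By Hoeffding's inequality, with probability at least $1-\delta/4$, all $(Qz_j)_i^2$ are $O(L/N)$. Condition on such a $Q$.

The operators $X_l=Nw_{i_l}\otimes w_{i_l}$ are i.i.d., positive, and supported on a common space of dimension at most $n$. They have norm $O(L\hat{\mathcal N}(\lambda))$ and mean at most $I$. Moreover,
$$
\frac1s\sum_{l\le s}X_l-\mathbb EX_1=G^{-1/2}A^*(\Pi_s-I)AG^{-1/2}.
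$$
Apply Proposition 2 with failure probability $\delta/(4N)$ for each $s\ge s_0$. The norm of this operator is then $O\big(L\sqrt{(1+\hat{\mathcal N}(\lambda))/s}\big)$. Since $\|G^{1/2}g\|_{\mathcal H}=\|g\|_\lambda$, the claim follows for large $c_0$. ∎

## C Proofs of the main theorem and its corollaries

We work on the event of Lemma 1, so the proof of Theorem 1 is deterministic from here on. On $\mathcal H_t$ we have $\frac78\|g\|_\lambda^2\le\|g\|_\circ^2\le\frac98\|g\|_\lambda^2$. The quantity $\nu_t(\psi)$ is the squared dual norm of $\psi$ on $(\mathcal H_t,\|\cdot\|_\circ)$. It is therefore nondecreasing in $t$, and
$$
\tfrac89|\psi|_t^2\le\nu_t(\psi)\le\tfrac87|\psi|_t^2 . \tag{6}
$$

**Lemma 2 (Corrections).** *Suppose that $k$ corrections at step $t$, each with $s\ge s_0$ rows, turn $(f,r)$ into $(f',r')$. Then*
$$
|\psi'|_t\le\frac{|\psi|_t}{8q\chi},\qquad\|f'-f\|_\lambda^2\le3\nu_t(\psi),\qquad\xi'=\xi+(I-\Pi_s)A(f'-f).
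$$

*Proof.* For one correction, $\frac78\|h\|_\lambda^2\le\psi(h)\le|\psi|_t\|h\|_\lambda$, so $\|h\|_\lambda\le\frac87|\psi|_t$. For $g\in\mathcal H_t$, the new functional equals
$$
\psi(g)-\langle\Pi_sAh,Ag\rangle-\lambda\langle h,g\rangle_{\mathcal H}=\langle(\Pi_{s_0}-\Pi_s)Ah,Ag\rangle .
$$
By Lemma 1, its seminorm is at most $\frac14\|h\|_\lambda\le\frac27|\psi|_t$. The first claim follows from $(2/7)^k\le e^{-L}$.

Summing the geometric series gives $\|f'-f\|_\lambda\le\frac85|\psi|_t$, and (6) yields the second claim. The third follows from the definition of the noise. ∎

**Lemma 3 (Anchors).** *There are $O(L)$ anchors. Each anchor $u$ satisfies $\xi_u=0$ and $\|\tilde f_u-\hat f_u\|_\lambda^2\le\tau/(8q)$. For $t\ge u$, put $D_t=J(\tilde f_u)-J_t$. For $t$ strictly between $u$ and the next anchor, $W_t$ is nondecreasing, $D_t\le\frac97J_t$, and*
$$
\tfrac89(D_t+\tau)\le W_t\le\min\{2J_t,\;2(J_u-J_t)+3\tau\}. \tag{7}
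$$

*Proof.* The state $(0,Q\hat y)$ has zero noise, and its functional has seminorm $\|\hat f_u\|_\lambda\le\sqrt{J_0}$. Lemma 2 with $\Pi_s=I$ and (5) give the claims about $\xi_u$ and $\tilde f_u$.

By (5) and (1), $|\psi_u|_t^2=D_t$ for $t\ge u$. Thus (6) gives
$$
\tfrac89D_t\le\nu_t(\psi_u)\le\tfrac87D_t .
$$
This proves the lower bound in (7). Monotonicity of $W_t$ follows from that of $\nu_t$.

If $t$ is not an anchor, then $D_t\le\frac9{16}J(\tilde f_u)=\frac9{16}(D_t+J_t)$, so $D_t\le\frac97J_t$. Also $D_t\le J_u-J_t+\tau$, and $\tau\le J_t/8$ by (3). These give the upper bounds in (7).

If the next anchor $t$ is not a power of two, then $D_t>\frac7{16}J(\tilde f_u)$. Hence
$$
J_t<\tfrac9{16}(J_u+\tau)\le\tfrac23J_u .
$$
By (3), this happens $O(\log\chi)$ times. At most $\ell$ anchors are powers of two. ∎

**Lemma 4 (Error propagation).** *Let $t$ be a non-anchor with parent $p$, and put $E_t=\sqrt{d_tW_t/q}$. Then*
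$$
\|\tilde f_t-\hat f_t\|_\lambda\le\tfrac12E_t,\qquad|\psi_p|_t\le\sqrt{J_p-J_t}+\tfrac34E_t . \tag{8}
$$
*Moreover, if $T$ contains the indices of the first $t$ centers and $|T|\le t'\le m$, then*
$$
|\langle\xi_t,Ag\rangle|\le\tfrac14\sqrt{d_{t'}W_t/q}\;\|g\|_\lambda\qquad\text{for all }g\in\mathcal H_T. \tag{9}
$$

*Proof.* Passing to the parent deletes the lowest nonzero binary digit of $t-u$. The chain of parents therefore reaches $u$ after at most $\ell$ moves.

For each non-anchor $j$ in this chain, including $t$, let $h_j$ be the difference between $\tilde f_j$ and the solution at its parent. Lemma 2 and the choice of $s_j$ give
$$
\xi_t=\sum_j(I-\Pi_{s_j})Ah_j,\qquad\frac{\|h_j\|_\lambda^2}{s_j}\le\frac{3W_j}{\Lambda q}\le\frac{3W_t}{\Lambda q}.
$$
Apply Lemma 1 to each summand. Since $\Lambda=48\Gamma\ell^2$, we obtain (9). In particular $[\xi_t]_t\le E_t/4$. Omitting the summand $j=t$ shows also that $[\xi_p]_t\le E_t/4$.

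We prove (8) by induction on $t$. We have $\|\tilde f_p-\hat f_p\|_\lambda\le E_t/2$. This follows from Lemma 3 if $p=u$, and from the induction hypothesis and $E_p\le E_t$ otherwise. Since $\|\hat f_t-\hat f_p\|_\lambda^2=J_p-J_t$, inequality (5) gives the second part of (8).

Next, $J_p-J_t\le D_t\le\frac98W_t$ and $E_t^2\le W_t$, so $|\psi_p|_t\le2\sqrt{W_t}$. Lemma 2 yields $|\psi_t|_t\le\sqrt{W_t}/(4q)\le E_t/4$. By (5),
$$
\|\tilde f_t-\hat f_t\|_\lambda\le|\psi_t|_t+[\xi_t]_t\le E_t/2 .\qquad∎
$$

**Lemma 5 (Number of rows).** *The sum of $s_t$ over all non-anchors is $O(qL^{10})$.*

*Proof.* By (6) and (8), $\nu_t(\psi_p)\le3(J_p-J_t)+2E_t^2$. Therefore
$$
s_t\le s_0+1+2\Lambda m+3\Lambda q\,\frac{J_p-J_t}{W_t}.
$$
By (7) and the inequality $1-x\le\log(1/x)$,
$$
\frac{J_p-J_t}{W_t}\le\frac98\,\frac{D_t-D_p}{D_t+\tau}\le\frac98\log\frac{D_t+\tau}{D_p+\tau}.
$$

Fix the anchor $u$ and the exponent $v$. The corresponding intervals $(p,t]$ have the form $(u+2j\,2^v,\;u+(2j+1)2^v]$, so they are disjoint. Since $D_t$ is nondecreasing and lies in $[0,2J_0]$, the logarithms sum to at most $\log(1+2J_0/\tau)\le2L$.

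There are $O(L)$ anchors and at most $\ell$ values of $v$. Hence
$$
\sum_ts_t=O(\Lambda m^2+\Lambda q\ell L^2)=O(qL^{10}).\qquad∎
$$

**Proof of Theorem 1.** *Accuracy.* For anchors, (2) follows from Lemma 3 and (3). For other $t$, the latest anchor satisfies $u\ge\lceil t/2\rceil$, because every power of two is an anchor. Then (2) follows from (8), (7) and (3).

*Cost.* With state $t$ we store the coefficients of $\tilde f_t$, the vector $r_t$, and the numbers $\psi_t(K_{\tilde x_j})$ for $j\le t$. Together with the columns $AK_{\tilde x_j}$, this takes $O(nm)$ memory. The operations are as follows.

- The Hadamard transforms cost $O(Nm\log N)$ in total. The Gram matrix in $\langle\cdot,\cdot\rangle_\circ$ and its Cholesky factor cost $O(s_0m^2)$.
- Evaluating a stored functional at one more center costs $O(N)$. Step $t$ needs one such evaluation for the anchor and $t-p$ for the parent. By the disjointness used in Lemma 5, $\sum_t(t-p)\le m\ell$. Copying a state costs $O(N)$.
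- Given these values, computing $h$ and $\nu_t(\psi)$ costs $O(m^2)$.
- A correction changes at most $\min\{s,N\}$ coordinates of $r$. Computing these changes and updating the stored values of $\psi$ costs $O(m\min\{s,N\}+m^2)$.
- At an anchor, $J(\tilde f_u)=\|r_u\|^2+\lambda\|\tilde f_u\|_{\mathcal H}^2$ costs $O(N+m^2)$.

The anchors thus cost $O(LkNm)$ in total. The other corrections cost $O(km\sum_ts_t)=O(qmL^{11})$, and this bound covers all remaining terms. ∎

**Proof of Corollary 1.** Cover $[\lambda_0,\kappa^2]$ by $O(L)$ intervals $[\mu,2\mu]$ with $\mu\ge\lambda_0$. In each, take the $k=\lceil L\rceil$ Chebyshev nodes $\lambda_1,\dots,\lambda_k$. Their Lagrange polynomials satisfy $\sum_j|l_j(\lambda)|\le1+\frac2\pi\log k\le k$ on the interval.

Run Algorithm 1 at every node with budget $q'=32k^2q$, dividing $\delta$ equally among the runs. Define
$$
\tilde f_{\lambda,t}=\sum_jl_j(\lambda)\tilde f_{\lambda_j,t}.
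$$
On $[\mu,2\mu]$, each of $\|\cdot\|_\lambda^2$, $J_t$ and $d_t$ varies by a factor of at most two. By (2), the errors at the nodes contribute at most $k\sqrt{8d_tJ_t/q'}=\frac12\sqrt{d_tJ_t/q}$ in the norm $\|\cdot\|_\lambda$.

It remains to bound the interpolation error of the exact solutions. Choose an $\mathcal H$-orthonormal basis of $\mathcal H_t$ that diagonalizes $\|S_nf\|^2$. In this basis, the coordinates of $\hat f_{\lambda,t}$ have the form $c_i/(\sigma_i+\lambda)$ with $\sigma_i\ge0$.

Let $P$ interpolate $1/(\sigma+\lambda)$ at the nodes, and put $\omega(\lambda)=T_k(2\lambda/\mu-3)$, where $T_k$ is the Chebyshev polynomial. Then
$$
1-(\sigma+\lambda)P(\lambda)=\omega(\lambda)/\omega(-\sigma),
$$
because both sides have degree at most $k$ and agree at the nodes and at $-\sigma$. On $[\mu,2\mu]$, the right side has modulus at most $1/T_k(3)\le3^{-k}$.

The basis is also orthogonal for $\langle\cdot,\cdot\rangle_\lambda$, so the interpolation error is at most
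$$
3^{-k}\|\hat f_{\lambda,t}\|_\lambda\le3^{-k}\sqrt{\chi J_t}\le\tfrac12\sqrt{J_t/q}.\qquad∎
$$

**Proof of Corollary 2.** Under the stated condition on $\lambda_0$, [1, Lemma 5] gives $C+\lambda_0I\preceq4(S_n^*S_n+\lambda_0I)$ with probability at least $1-\delta$. Hence $\|C^{1/2}g\|_{\mathcal H}\le2\|g\|_\lambda$ for all $g$ and all $\lambda\ge\lambda_0$. Corollary 1 and the triangle inequality conclude the proof. ∎

## D Proof of Theorem 3

We work on the event of Lemma 1.

*Cost.* Transform all $M$ columns at the start, and store with each state the values of its functional on the whole pool. A correction now costs $O(M(\min\{s,N\}+m))$. By Lemmas 3 and 5, the total time is $\tilde O(qM)$.

*One step.* Fix $f=\sum_j\beta_jg_j$, and put $B=\|\beta\|_1$ and $G_t=J_t-J(f)$. We will prove that
$$
G_u\le64B^2/u+\tau\qquad\text{for every power of two }u\le m. \tag{10}
$$
This is immediate if $B=0$, so assume $B>0$. For all $g\in\mathcal H$,
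$$
J(\hat f_t+g)=J_t-2\phi_t(g)+\|g\|_\lambda^2 .
$$
Taking $g=f-\hat f_t$ and using $\phi_t(\hat f_t)=0$ gives $\max_j|\phi_t(g_j)|\ge G_t/(2B)$. Taking $g=\phi_t(g_j)g_j$ shows that adding $g_j$ decreases $J_t$ by at least $\phi_t(g_j)^2$.

Let $\epsilon_t=\max_j|\psi_t(g_j)-\phi_t(g_j)|$. For $a,b\ge0$ we have $(a-b)_+^2\ge a^2/2-b^2$. Thus, whenever $G_t\ge0$,
$$
J_t-J_{t+1}\ge\Big(\frac{G_t}{2B}-2\epsilon_t\Big)_+^2\ge\frac{G_t^2}{8B^2}-4\epsilon_t^2 . \tag{11}
$$
Since $\epsilon_0=0$, either $G_1\le G_0<0$ or $G_1\le G_0-G_0^2/(4B^2)\le B^2$. This proves (10) for $u=1$.

*One doubling.* Suppose (10) holds at $u$, with $2u\le m$. Put $P=J_u-J_{2u}$, and let $u\le t<2u$.

If $t$ is not an anchor, use (4), (8), and (9) with $t'=t+1$. Since $d_{t+1}\le2d_t$, they give $\epsilon_t\le E_t$. The latest anchor is at least $u$, so (7) yields
$$
\epsilon_t^2\le\frac tq(2P+3\tau).
$$
The same bound holds at anchors, by (4) and Lemma 3. Also $\sum_{t=u}^{2u-1}t/q\le3/8$, because $q\ge4u^2$.

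Assume for contradiction that $G_{2u}>32B^2/u+\tau$. Summing (11) over $u\le t<2u$ gives $uG_{2u}^2/(8B^2)\le4P+5\tau$. Moreover $P=G_u-G_{2u}<32B^2/u$. Therefore
$$
G_{2u}^2\le\frac{1024B^4}{u^2}+\frac{40B^2\tau}{u}\le\Big(\frac{32B^2}{u}+\tau\Big)^2,
$$
which is a contradiction. This proves (10).

*Conclusion.* Given $t$, let $u$ be the power of two with $u\le t<2u$. Lemma 3, (7) and (8) give $J(\tilde f_t)\le J_u+\tau$. By (10),
$$
J(\tilde f_t)\le J(f)+128B^2/t+2\tau .
$$
Finally, $2\tau\le J(f)/n$ by (3). ∎

## E Proof of Theorem 2

The auxiliary symbols in this appendix are local to it. Given $B\in\mathbb R^{(n-m)\times m}$ and $z\in\{0,1\}^m$, take the linear kernel and let the inputs be the rows of $\binom{I_m}{B}$. The centers are the first $m$ inputs, in order. Set $y=(z,0)$ and $\lambda=1/n$.

Then $K_{nm}=\binom{I_m}{B}$, so the columns of $B$ can be supplied online. For a coefficient vector $w$,
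$$
nJ(w)=\tfrac12\|z\|^2+2\|w-z/2\|^2+\|Bw\|^2,\qquad nJ_t\le\|z\|^2. \tag{12}
$$
All entries used below are rationals with $O(\log n)$ bits, and $\chi$ is polynomial in $n$. Let $\mathsf T$ denote the worst-case running time of the algorithm.

**Part 1.** Take $z=\mathbf 1$ and $\kappa=8m$. If $B=0$, a successful final output satisfies $\|w-z/2\|^2\le m/32$. Hence $w_j\ge1/4$ for at least half of the indices $j$.

Now set one uniformly random entry of $B$ equal to $8m$. Suppose the algorithm reads at most a quarter of $B$, and condition on a successful run on $B=0$. With probability at least $1/4$, the modified entry is unread and lies in a column with $w_j\ge1/4$.

In that case the output is unchanged, while $nJ(w)\ge4m^2$ and $nJ_m\le m$. The failure probability on some input is therefore at least $(1-n^{-3})/4>n^{-3}$, a contradiction.

In particular $\mathsf T=\Omega(nm)$, so below the cost of writing an instance is $O(\mathsf T)$.

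**Part 2.** We may assume $c<1$. Let $p=\lfloor m/3\rfloor$, and let $Z$ be a Boolean $p\times p$ matrix. Put
$$
F=\begin{pmatrix}I&Z\\0&I\end{pmatrix},\qquad F^{-1}=\begin{pmatrix}I&-Z\\0&I\end{pmatrix},\qquad R=10p^3,\qquad k=\Big\lfloor\min\Big\{m^{1-c/2},\frac1{16\epsilon}\Big\}\Big\rfloor .
$$
For large $m$ we have $1\le k\le p$. Also $\|F\|\le2p$.

We use one run for each batch of $k$ vectors $v_1,\dots,v_k$. Let $\bar v_j=(0,v_j)$, so that $F\bar v_j=(Zv_j,v_j)$. Take
$$
B=[\,R^2F^{-1},\,R\bar v_1,\dots,R\bar v_k\,],
$$
padded with zeros, and let $z$ be the indicator of the $k$ query columns.

After $l$ queries, write $w=(\alpha,\beta)\in\mathbb R^{2p}\times\mathbb R^l$ and $V=[\bar v_1,\dots,\bar v_l]$. By (12), $nJ(w)=k-l/2+\Phi(w)$, where
$$
\Phi(w)=2\|\alpha\|^2+2\|\beta-\tfrac12\mathbf 1\|^2+\|R^2F^{-1}\alpha+RV\beta\|^2 .
$$
The choice $\beta=\frac12\mathbf 1$, $\alpha=-FV\beta/R$ has $\Phi\le2p^5/R^2\le1/16$. A successful output therefore has $\Phi\le1/16+\epsilon k\le1/8$. It follows that
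$$
\beta_l\ge\tfrac14,\qquad\|R\alpha+FV\beta\|\le p/R\le\tfrac1{10}.
$$
Consequently, the vector
$$
-\frac1{\beta_l}\Big(R\alpha+\sum_{j<l}\beta_jF\bar v_j\Big)
$$
is within $0.4$ of the integer vector $F\bar v_l$. The earlier products are already known exactly, so rounding recovers $Zv_l$ in time $O(pk)$.

All $p$ products take time $O(p\mathsf T/k+p^2k)$. If $\mathsf T=O(m^{2-c}\min\{m,1/\epsilon\})$, this is $O(p^{3-c/2})$. The total failure probability is at most $pn^{-3}$, contradicting OMv.

**Part 3.** Let $p=n-m$, $k=\lfloor m/2\rfloor$ and $\gamma=n^{-3}$. Given a Boolean $p\times p$ matrix $Z$, split $Z^\top$ into blocks $U$ of $k$ columns, padding the last block with zeros.

For each block and each batch $v_1,\dots,v_k$, run the algorithm on $B=\gamma[\,U,v_1,\dots,v_k\,]$, with a zero column appended if $m$ is odd. Let $z$ be the indicator of the query columns. The runs for different blocks advance together as the vectors arrive.

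At step $t=k+l$, let $B_t$ and $z_t$ be the restrictions to the first $t$ columns and coordinates. Since $\|B_t\|\le\gamma n$, the exact solution is
$$
\hat w=(2I+B_t^\top B_t)^{-1}z_t=\tfrac12z_t-\tfrac14B_t^\top B_tz_t+e,\qquad\|e\|\le\gamma^4n^5/8 .
$$
Up to $e$, its first $k$ coordinates are $-\frac{\gamma^2}{4}U^\top(v_1+\dots+v_l)$.

By (12), a successful output has $\|w-\hat w\|\le\sqrt{\epsilon n}=n^{-7}$. It therefore determines the integer vector $U^\top(v_1+\dots+v_l)$ with error at most
$$
\frac4{\gamma^2}\Big(\frac{\gamma^4n^5}{8}+n^{-7}\Big)\le\frac5n .
$$
For $n>10$, rounding and taking differences recovers $U^\top v_l$. The blocks together give $Zv_l$.

There are $O(n^2/m^2)$ runs, so the total failure probability is $O(1/n)$. If $\mathsf T=O(n^{1-c}m^2)$, the total time is $O(p^{3-c})$, contradicting OMv. ∎

## F Tail bounds

**Proposition 1 (Subsampled Hadamard embedding).** *There is an absolute constant $c$ with the following property. Let $E\subset\mathbb R^n$ be finite, let $\eta,\delta\in(0,1/2)$, and suppose*
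$$
c\,\eta^{-2}\log(2|E|/\delta)\log^4(N/\delta)\le s<N .
$$
*Then with probability at least $1-\delta$, $|\langle Qz,(\Pi_s-I)Qz\rangle|\le\eta\|z\|^2$ for all $z\in E$.*

This is [20, Theorem 3.1], combined with the restricted isometry bound for bounded orthonormal systems in [21, Theorem 12.32].

**Proposition 2 (Matrix Bernstein inequality [22]).** *Let $X_1,\dots,X_s$ be i.i.d. positive semidefinite matrices of size at most $n$, with $\|X_1\|\le\rho$ almost surely and $\|\mathbb EX_1\|\le1$. Put $\beta=\log(2n/\delta)$. With probability at least $1-\delta$,*
$$
\Big\|\frac1s\sum_{l\le s}X_l-\mathbb EX_1\Big\|\le\sqrt{\frac{2\rho\beta}{s}}+\frac{2\rho\beta}{3s}.
$$
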